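# Exponential Lower Bounds for Multiobjective Branch-and-Bound with Convex Hull Bounds and Linear Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strongest lower bound that weighted sums can supply at a node of a multiobjective branch-and-bound tree is the convex hull of the image of its mixed integer feasible points. We study trees which receive this bound and the complete nondominated set for free, and which may branch on arbitrary linear inequalities in the variables of the given formulation. We construct unconstrained biobjective convex quadratic problems in $n$ binary variables that have two efficient points and require more than $\exp((n-2)/16)$ leaves. For $m$ objectives that are positive on the feasible set, the root bound is known to be accurate within the factor $m$. We prove that, for fixed $m\ge2$, certifying any smaller factor can require $2^{\Omega(n)}$ leaves, on binary problems with convex quadratic objectives and constraints and only $m$ efficient points. Finally, for biobjective problems with two nondominated points and $k\geq 2$ integer variables, the worst-case number of leaves lies between $2^{k-1}$ and $2^k$. Branching on objective values avoids all of these lower bounds.

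**Key Words:** Multiobjective Optimization, Mixed Integer Convex Programming, Branch-and-Bound, Lower Bounds

**Mathematics subject classifications (MSC 2020):** 90C11, 90C29, 90C57, 90C60

## 1 Introduction

A multiobjective mixed integer convex problem has the form

$$
\begin{array}{ll}
\min & f(x)=(f_1(x),\dots,f_m(x))^T\\
\text{s.t.} & g(x)\le 0\\
& x\in B\\
& x_i\in\mathbb Z\quad\text{for all } i\in I,
\end{array}\tag{MOMIC}
$$

where $B\subset\mathbb R^n$ is a compact box, $I\subseteq\{1,\dots,n\}$, and all components of $f$ and $g$ are convex and continuously differentiable.

De Santis, Eichfelder, Niebling and Rocktäschel [5] solve such problems by subdividing $B$. Their method $\texttt{MOMIX}_{light}$ bounds a subbox by its continuous relaxation. Their method `MOMIX` also solves mixed integer weighted sum problems, which give supporting hyperplanes of the convex hull of the true image of the subbox. In their comparison the second method is much faster. They also test two branching rules, and neither is always better. This suggests two ways to improve the method: to approximate the convex hull more closely, and to branch more cleverly. We determine limits on what the two can achieve together.

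Convex hull bounds are well established in multiobjective combinatorial optimization, see Ehrgott and Gandibleux [8] and Sourd and Spanjaard [17]. For positive objectives, weighted sums approximate the nondominated set within the factor $m$, see Glaßer et al. [12] and the tight analysis of Bazgan et al. [2]. These results describe the root of the tree. The purpose of branching is to close the gap that remains there.

The classical lower bounds on tree size concern continuous relaxations. Jeroslow [14] treated branching on single variables. For general disjunctions, Dadush and Tiwari [4] and Dey, Dubey and Molinaro [6] proved exponential bounds, and Gläser and Pfetsch [11] proved subexponential bounds for compact integer programs. With one objective the convex hull bound is exact, so it settles all of these instances at the root. Jeroslow's argument can be transferred to convex hull bounds by turning a constraint into an objective. The objectives are then linear, however, and general linear branching gives a small tree (Proposition 2.4). We know of no earlier exponential lower bound for problems with few nondominated points that allows both exact convex hulls and arbitrary linear branching.

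We prove three such bounds.

1. Unconstrained biobjective binary problems with strictly convex quadratic objectives, integer coefficients of size $O(n)$ and two efficient points can require more than $\exp((n-2)/16)$ leaves (Theorem 3.3).

2. With convex quadratic constraints, linear branching can be of no use at all. For any prescribed finite nondominated set of at least two points there are binary instances on which every tree of subexponential size has a leaf with the same image as the root (Theorem 3.7). The factor $m$ is therefore a sharp threshold for positive objectives. One node certifies it, while every smaller factor can require exponentially many (Corollary 3.8).

3. For two objectives, two nondominated points and $k\ge2$ integer variables, $2^k$ leaves always suffice, whatever the ranges of the variables. An explicit problem with convex quadratic objectives, linear constraints and $k^2+4$ continuous variables requires $2^{k-1}$ leaves. A similar bound holds for overlapping regions that do not come from a tree (Theorems 4.1 and 4.3).

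The restriction to linear branching in the given variables is essential. Objective branching, see Stidsen, Andersen and Dammann [18] and Forget and Parragh [9], solves every biobjective problem with two nondominated points using two leaves. Our results show that, for quadratic objectives, linear branching cannot imitate it with subexponential effort.

The proofs in Section 3 build on ideas from Boolean complexity. Gröger and Turán [13] bounded the depth of linear decision trees by following product sets through the tree. Turán and Vatan [19] and Chattopadhyay et al. [3] used this idea for linear decision lists. The Hamming distance threshold used in Section 3.2, and its analysis by isoperimetry, are taken from [3]. We use a form of the argument that is weighted by subtree sizes and so counts leaves. In Section 3.3 we combine it with a theorem of Frankl and Rödl [10]. The upper bound in Section 4 applies Doignon's theorem [7] in the manner of Baes, Oertel and Weismantel [1]. The lower bound there has a direct geometric proof.

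Section 2 sets up the model and relates it to `MOMIX`. Section 3 treats binary instances, Section 4 treats the worst case for two nondominated points, and Section 5 draws conclusions.

## 2 Definitions and Notations

Inequalities between vectors, strict or not, are meant componentwise. We write $e$ for the all-ones vector, $e^j$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm and $x_I$ for the vector of integer variables. We set

$$B^g:=\{x\in B\mid g(x)\le0\},\qquad X:=\{x\in B^g\mid x_I \text{ is integral}\},$$

and assume $X\ne\emptyset$. A vector $y$ *dominates* $y'$ if $y\le y'$ and $y\ne y'$. A set is *stable* if none of its elements dominates another. An element of $f(X)$ is *nondominated* if no element of $f(X)$ dominates it, and its preimages in $X$ are *efficient*. As $X$ is compact, every $y\in f(X)$ satisfies $y\geq z$ for some nondominated point $z$.

**Definition 2.1** *A branching tree is a finite binary tree whose nodes carry regions $Q\subseteq B$. The root has the region $B$. An inner node with region $Q$ has a branching function $\psi:B\to\mathbb R$, and its children have the regions*

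$$\{x\in Q\mid\psi(x)\le0\}\quad\text{and}\quad\{x\in Q\mid\psi(x)>0\}.$$

*The tree is linear if all branching functions are affine.*

The coefficients of $\psi$ are arbitrary real numbers and may involve integer and continuous variables.

**Definition 2.2** *A set $Q\subseteq B$ passes the hull test if*

$$\operatorname{conv}f(Q\cap X)\subseteq f(X)+\mathbb R^m_+.\tag{1}$$

*If $f>0$ on $X$ and $\rho\ge1$, it passes the hull test with factor $\rho$ if*

$$\rho\cdot\operatorname{conv}f(Q\cap X)\subseteq f(X)+\mathbb R^m_+.\tag{2}$$

*A branching tree is a certificate if the regions of all its leaves satisfy (1). It is a $\rho$-certificate if they satisfy (2).*

This definition favors the algorithm. The convex hull is exact, every feasible point is available as an upper bound, and ties are accepted. A leaf may even contain efficient points. Since only $Q\cap X$ enters the test, cutting planes that are valid for the feasible points of a node change nothing. The next lemma shows that the model covers both versions of `MOMIX`, with any rules for selecting and bisecting boxes.

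**Lemma 2.3** *Consider a finite run of a method that splits boxes along coordinates. Suppose that it discards a box only under condition (a) or (b) of [5, Corollary 3.5], and otherwise stops splitting a box only if its diameter is less than $\delta\le1$. Then there is a linear certificate with as many leaves as the tree of this run.*

*Proof.* Replace each split into $x_i\le c_1$ and $x_i\ge c_2$ by the branching function $x_i-c_1$. A split loses no feasible point, so the feasible points of each new region lie in the corresponding box. It remains to verify (1) for the boxes $\tilde B$ at the leaves.

Let $\tilde B$ be discarded. Condition (a) implies condition (b), which says that no local upper bound belongs to $\operatorname{conv}f(\tilde B\cap X)+\mathbb R^m_+$. The local upper bounds refer to a list $\mathcal L\subseteq f(X)$ and to a box $Z$ with $f(B)\subseteq\operatorname{int}Z$. By their definition [15], every $y\in\operatorname{int}Z$ either lies in $\mathcal L+\mathbb R^m_+$ or satisfies $y<p$ for a local upper bound $p$. For $y\in\operatorname{conv}f(\tilde B\cap X)$ the second case is excluded, and (1) follows.

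If $\tilde B$ has diameter less than one, each integer variable takes at most one value on $\tilde B\cap X$. This set is then convex, and (1) follows from the convexity of $f$. □

For comparison with our lower bounds we record two upper bounds. The first is the weighted sum guarantee of [2, 12], and the second is the principle behind objective branching.

**Proposition 2.4**

*(a) If $f>0$ on $X$, the tree consisting of the root alone is an $m$-certificate.*

*(b) If there are only $N$ nondominated points, there is a certificate with at most $N^{m-1}$ leaves whose branching functions have the form $c-f_j(x)$ with $c\in\mathbb R$.*

*Proof.* (a) Let $y\in\operatorname{conv}f(X)$ and put $\lambda_j:=1/y_j$. Since $\lambda^Ty=m$, some $z\in f(X)$ has $\lambda^Tz\le m$. All terms $\lambda_jz_j$ are positive, so $z\le my$.

(b) For each $j<m$, the $j$-th components of the nondominated points are the left endpoints of at most $N$ consecutive half-open intervals that cover $f_j(X)$. Branch until the interval containing $f_j(x)$ is determined for every $j<m$. Consider a leaf that contains a feasible point, and let $c_1,\dots,c_{m-1}$ be its left endpoints. Each image $y$ of a feasible point of the leaf satisfies $y\ge z$ for a nondominated $z$, and then $z_j\le c_j$ for all $j<m$. Among all nondominated points with the latter property, let $z^*$ have the smallest last component. The image of the leaf lies in the convex set $\{z^*\}+\mathbb R^m_+$. □

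We make our instances convex by the standard device of adding a multiple of

$$\Delta(x):=\sum_i x_i(x_i-1).$$

This function vanishes on binary vectors, and its Hessian is twice the identity matrix.

## 3 Lower Bounds for Binary Instances

In this section the variables are divided into two groups. We first show that a small linear tree has a leaf containing a large product set. We then construct instances on which no large product set passes the hull test.

### 3.1 Product sets in branching trees

**Lemma 3.1** *Let $U$ and $V$ be finite nonempty sets such that $U\times V$ lies in the root region of a branching tree with $s$ leaves. Suppose that every branching function has the form $\psi(a,b)=\alpha(a)+\beta(b)$ on $U\times V$. Then some leaf contains a set $\mathcal A\times\mathcal B\subseteq U\times V$ with*

$$|\mathcal A|\ge |U|/s\quad\text{and}\quad|\mathcal B|\ge|V|/s.$$

*Proof.* We use induction on $s$, allowing arbitrary root regions. The case $s=1$ is clear. Let $\alpha+\beta$ be the branching function at the root. Let the subtrees for $\psi\le0$ and $\psi>0$ have $s_1$ and $s_2$ leaves. Choose the smallest value $\theta$ of $\alpha$ for which

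$$U_1:=\{a\in U\mid\alpha(a)\le\theta\}$$

has at least $s_1|U|/s$ elements. By minimality, $U_2:=\{a\in U\mid\alpha(a)\ge\theta\}$ has at least $s_2|U|/s$ elements. The sets

$$V_1:=\{b\in V\mid\beta(b)\le-\theta\},\qquad V_2:=\{b\in V\mid\beta(b)>-\theta\}$$

partition $V$. Hence $|V_i|\ge s_i|V|/s$ for some $i\in\{1,2\}$.

We have $\psi\le0$ on $U_1\times V_1$ and $\psi>0$ on $U_2\times V_2$. Thus the induction hypothesis applies to $U_i\times V_i$ and the $i$-th subtree. It yields sets of sizes at least $|U_i|/s_i\ge|U|/s$ and $|V_i|/s_i\ge|V|/s$. □

### 3.2 An unconstrained biobjective instance

**Instance 3.2** *Let $r$ be odd and $n=2r+2$. The variables are $x=(a,b,v)$ with $a,b\in\{0,1\}^r$ and $v\in\{0,1\}^2$. Put*

$$
\begin{aligned}
d&:=\sum_{i=1}^r(a_i+b_i-2a_ib_i),\qquad q:=2r-4d,\qquad \omega:=e^Ta+e^Tb,\\
\pi&:=5(v_1+v_2)\,\omega+(4r+2)v_1v_2+10r\,\Delta(x),
\end{aligned}
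$$

*and consider*

$$
\min_{x\in\{0,1\}^n}\ \begin{pmatrix} q-(4r+1)v_1-(2r-1)v_2+\pi\\ -q+(2r+1)v_1-v_2+\pi\end{pmatrix}.\tag{T1}
$$

On binary vectors, $d$ is the Hamming distance of $a$ and $b$. The variables $v$ create the two efficient points. The difficulty lies in the subbox $v=0$, in which every feasible point is strictly dominated.

**Theorem 3.3** *The objectives of (T1) are strictly convex quadratics with integer coefficients of size $O(n)$, and (T1) has exactly two efficient points. Every linear certificate for (T1) has more than $\exp((n-2)/16)$ leaves.*

*Proof.* Both Hessians have the diagonal entries $20r$. The absolute off-diagonal row sums are $18$ for the variables $a_i,b_i$ and $14r+2$ for $v_1,v_2$. Strict diagonal dominance gives strict convexity.

Let $z^1:=(-2r-1,1)^T$ and $z^2:=(1,-2r-1)^T$. On binary vectors we have $0\le d\le\omega$, and there are three cases.

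(i) If $v=e^i$, then $f(x)=z^i+(5\omega-4d,\ 5\omega+4d)^T$. Thus $f(x)=z^i$ for $a=b=0$, and $f(x)>z^i$ otherwise.

(ii) If $v=e$, then $f(x)=(2+10\omega-4d,\ 4r+2+10\omega+4d)^T>z^1$.

(iii) If $v=0$, then $f(x)=(q,-q)^T$. As $r$ is odd, $2\le|q|\le2r$. Thus $f(x)>z^2$ for $q>0$, and $f(x)>z^1$ for $q<0$.

So there are exactly two efficient points, with the images $z^1$ and $z^2$. In particular, $0\notin f(X)+\mathbb R^2_+$.

Take a linear certificate with $s$ leaves and fix $v=0$. By Lemma 3.1, some leaf contains $\mathcal A\times\mathcal B\times\{0\}$ with $\mathcal A,\mathcal B\subseteq\{0,1\}^r$ and $|\mathcal A|,|\mathcal B|\ge2^r/s$. If $q$ took both signs on this set, the convex hull of its image would contain $0$, contrary to (1). Hence either $d>r/2$ on all of $\mathcal A\times\mathcal B$, or $d<r/2$ on all of it. In the second case replace $\mathcal B$ by $\{e-b\mid b\in\mathcal B\}$. In both cases we obtain two sets of size at least $2^r/s$ whose Hamming distance exceeds $r/2$.

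Let $\mu_{\mathcal A}$ be the expected Hamming distance from a uniformly random point of $\{0,1\}^r$ to $\mathcal A$, and define $\mu_{\mathcal B}$ likewise. The bounded differences inequality [16] states that

$$\Pr(F\le\mathbb EF-\mu)\le\exp(-2\mu^2/r)\qquad(\mu\ge0)$$

for every function $F$ on $\{0,1\}^r$ that changes by at most one when one coordinate changes. Applied to the distance from $\mathcal A$, it gives $1/s\le\exp(-2\mu_{\mathcal A}^2/r)$, and the same holds for $\mathcal B$. By the triangle inequality,

$$\frac r2<\mu_{\mathcal A}+\mu_{\mathcal B}\le\sqrt{2r\ln s}.$$

Therefore $\ln s>r/8=(n-2)/16$. □

### 3.3 Instances whose image survives branching

In (T1) the gap left by the convex hull is small compared with the range of the objectives. One might hope that a moderate tolerance removes the difficulty. To show that it does not in general, we use the following case of the forbidden intersection theorem.

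**Theorem 3.4** *[10, Theorem 1.4] There is an absolute constant $c>0$ with the following property. If $r\geq1$ and $\ell$ are integers with $r/4\le\ell\le3r/8$, and if $\mathcal A,\mathcal B\subseteq\{0,1\}^r$ have at least $2^{(1-c)r}$ elements each, then $a^Tb=\ell$ for some $a\in\mathcal A$ and $b\in\mathcal B$.*

For the rest of this section $c$ denotes this constant. The *density* of a subset of a finite set is the fraction of elements that it contains. We need a version of Theorem 3.4 for several blocks.

**Lemma 3.5** *Let $\ell_1,\dots,\ell_N$ be integers in $[r/4,3r/8]$, and let $\mathcal A,\mathcal B\subseteq(\{0,1\}^r)^N$ have density at least $N2^{-cr}$. Then there are $(a^1,\dots,a^N)\in\mathcal A$ and $(b^1,\dots,b^N)\in\mathcal B$ with $(a^i)^Tb^i=\ell_i$ for all $i$.*

*Proof.* For $N=1$ this is Theorem 3.4. For $N>1$, let $\mathcal A'$ be the set of all $a^1$ whose fiber $\{(a^2,\dots,a^N)\mid(a^1,\dots,a^N)\in\mathcal A\}$ has density at least $(N-1)2^{-cr}$. The density of $\mathcal A$ is at most that of $\mathcal A'$ plus $(N-1)2^{-cr}$. So $\mathcal A'$ has density at least $2^{-cr}$, and so does the analogous set $\mathcal B'$. Theorem 3.4 gives $a^1\in\mathcal A'$ and $b^1\in\mathcal B'$ with $(a^1)^Tb^1=\ell_1$. Now apply the induction hypothesis to their fibers. □

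**Instance 3.6** *Let $Y=\{z^1,\dots,z^N\}\subset\mathbb R^m$ be stable with $N\ge2$, and let $\eta\ge0$. Let $r=4\ell$ with an integer $\ell\ge2$, and $n=2Nr$. The variables are $x=(a^1,\dots,a^N,b^1,\dots,b^N)$, in blocks of length $r$. Put $\zeta:=\max_{i,j}|z^i_j|$ and*

$$
\begin{aligned}
q_i&:=(a^i)^Tb^i-\ell,\qquad i=1,\dots,N,\\
\tau&:=\frac{1}{Nr(r+1)}\Big(\sum_{i=1}^N\sum_{\nu=1}^r\nu\,(a^i_\nu+b^i_\nu)-(N\ell+2)(\ell+1)\Big).
\end{aligned}
$$

*The problem is*

$$
\begin{array}{ll}
\min&\displaystyle\sum_{i=1}^Nq_i\,z^i+\big(\eta\,\tau+\zeta\,\Delta(x)\big)e\\[2mm]
\text{s.t.}&\Delta(x)-q_i\le0,\qquad i=1,\dots,N\\
&\Delta(x)+\sum_iq_i-1\le0\\
&\Delta(x)-\sum_iq_i+1\le0\\
&x\in\{0,1\}^n.
\end{array}\tag{T2}
$$

**Theorem 3.7** *The objectives and constraints of (T2) are strictly convex quadratics whose Hessians have condition number at most $3$. The nondominated set is $Y$. For $\eta>0$ there are exactly $N$ efficient points, and for $\eta=0$ we have $f(X)=Y$.*

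*Every linear branching tree with at most $2^{cr}/N$ leaves has a leaf that contains feasible points $x^1,\dots,x^N$ with*

$$z^i\le f(x^i)\le z^i+\eta e,\qquad i=1,\dots,N.$$

*This remains true for all branching functions of the form $\alpha(a^1,\dots,a^N)+\beta(b^1,\dots,b^N)$.*

*Proof.* The functions $q_i$ depend on disjoint sets of variables. So the Hessian of a combination $\sum_i\gamma_iq_i$ has spectral norm $\max_i|\gamma_i|$. The Hessians of the constraints thus have their eigenvalues in $[1,3]$, and those of the objectives in $[\zeta,3\zeta]$.

On binary vectors $\Delta$ vanishes and the $q_i$ are integers. The constraints then say that $(q_1,\dots,q_N)$ is a unit vector. Let $X_i$ be the set of feasible points with $q_i=1$. On $X_i$ we have

$$f(x)=z^i+\eta\,\tau(x)\,e.\tag{3}$$

If $a,b\in\{0,1\}^r$ satisfy $a^Tb=h$, then $\sum_\nu\nu(a_\nu+b_\nu)\ge h(h+1)$. Equality holds exactly if both $a$ and $b$ are the indicator vector of $\{1,\dots,h\}$. Moreover,

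$$(N-1)\ell(\ell+1)+(\ell+1)(\ell+2)=(N\ell+2)(\ell+1).$$

Hence $\tau$ is nonnegative on $X_i$ and has exactly one zero there. The double sum in $\tau$ is at most $Nr(r+1)$, so $\tau\le1$. Together with (3) and the stability of $Y$, this proves the claims on the image and on the efficient points.

Now take a tree with at most $2^{cr}/N$ leaves, and apply Lemma 3.1 with $U=V=(\{0,1\}^r)^N$. Some leaf contains a product of two sets of density at least $N2^{-cr}$. Both $\ell$ and $\ell+1$ lie in $[r/4,3r/8]$. By Lemma 3.5, this product meets every $X_i$. The claim follows from (3). □

Choosing $Y$ far from convex shows that Proposition 2.4 (a) cannot be improved by any linear tree of subexponential size.

**Corollary 3.8** *Let $m\ge2$ and $1\le\rho<m$, and let $n\ge16m$ be a multiple of $8m$. There is an instance in $n$ binary variables with $m$ convex quadratic objectives, positive on $X$, with $m+2$ convex quadratic constraints and with exactly $m$ efficient points, for which every linear $\rho$-certificate has more than*

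$$\frac1m\,2^{cn/(2m)}$$

*leaves.*

*Proof.* Let $\kappa:=\lceil2m^2/(m-\rho)\rceil$. Take (T2) with $N=m$, $z^j=e+\kappa e^j$ and $\eta=1$. Suppose that a linear $\rho$-certificate has at most the stated number of leaves. Let $x^1,\dots,x^m$ be the points from Theorem 3.7. The average $y$ of their images satisfies $y\le(2+\kappa/m)e$. Every element of $f(X)$ has a component of size at least $1+\kappa$. Thus (2) requires

$$\rho\ \ge\ \frac{1+\kappa}{2+\kappa/m}\ =\ m-\frac{m(2m-1)}{2m+\kappa}\ >\ m-\frac{2m^2}{\kappa}\ \ge\ \rho,$$

a contradiction. □

**Remark 3.9** Theorem 3.7 is not tied to convex hulls. For $\eta=0$ the leaf has exactly the image of the root. Any bound that depends only on the image of the feasible points of a node is therefore the same at this leaf as at the root.

For example, minimizing weighted power sums $\sum_j\lambda_jf_j^\theta$ with a fixed $\theta\ge1$ gives the hull test for $(f_1^\theta,\dots,f_m^\theta)$. A factor $\rho$ for $f$ corresponds to the factor $\rho^\theta$ for these functions. Taking powers maps $\{e+\kappa e^j\mid j=1,\dots,m\}$ to a set of the same form with a parameter at least $\kappa$. So the proofs of Proposition 2.4 (a) and Corollary 3.8, the latter with $\eta=0$, give the sharp threshold $m^{1/\theta}$ for this stronger bound.

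## 4 The Worst Case for Two Nondominated Points

We now admit continuous variables and general integer variables. For biobjective problems with two nondominated points we determine the worst-case size of a linear certificate up to a factor of two. Throughout this section $k:=|I|$.

### 4.1 An upper bound independent of the ranges

For binary variables, fixing all of them gives a certificate with $2^k$ leaves. The same number suffices for arbitrary ranges.

**Theorem 4.1** *Every instance of (MOMIC) with $m=2$, with $k\geq 1$ integer variables and with exactly two nondominated points has a linear certificate with at most $2^k$ leaves.*

*Proof.* Let $z^1,z^2$ be the nondominated points, with $z^1_1<z^2_1$ and $z^1_2>z^2_2$. Put $p:=(z^2_1,z^1_2)^T$. Every $y\in\operatorname{conv}f(X)$ satisfies $y\ge(z^1_1,z^2_2)^T$. Such a point lies in $f(X)+\mathbb R^2_+$ if and only if $y<p$ fails.

Fix $\varepsilon>0$. We first construct a tree with at most $2^k$ leaves that branches only on $x_I$ and in which every leaf $Q$ satisfies

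$$p-\varepsilon e\notin\operatorname{conv}f(Q\cap X)+\mathbb R^2_+.\tag{4}$$

The set $C:=\{x\in B^g\mid f(x)\le p-\varepsilon e\}$ is compact, convex and disjoint from $X$. If it is empty, the root satisfies (4) by convexity. Otherwise its projection $C_I\subset\mathbb R^k$ is a compact convex set without integer points. Take the $2k$ halfspaces given by the bounds on $x_I$. For each of the finitely many integer points within these bounds, add a closed halfspace that contains $C_I$ and excludes this point. The resulting halfspaces have no common integer point.

Doignon's theorem [7] states that a finite family of convex sets in $\mathbb R^k$ without a common integer point has a subfamily of at most $2^k$ sets without one. Let $H_1,\dots,H_s$ be such a subfamily. Test the conditions $x_I\in H_1,\dots,x_I\in H_{s-1}$ in turn, and stop at the first violation. This defines a linear tree with $s\leq 2^k$ leaves. The feasible points of its $i$-th leaf lie in

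$$G_i:=\{x\in B^g\mid x_I\notin H_i\}.$$

This also holds for $i=s$, because no integer point lies in all $s$ halfspaces. The set $G_i$ is convex and disjoint from $C$. As $f$ is convex, (4) follows.

Each of these trees partitions the finite set $\{x_I\mid x\in X\}$. Hence one partition occurs for a sequence of values $\varepsilon$ tending to zero. For a tree with this partition, no leaf has a point $y<p$ in the convex hull of its image. This tree is a certificate. □

### 4.2 A matching instance with linear constraints

The next construction works as follows. For all but two integer assignments, the image is close to a long segment that passes just outside the negative quadrant. Different assignments give different slopes. A region passing the hull test can therefore contain points well inside both halves of at most one segment. In the continuous variables, the two halves are separated by a line whose direction also depends on the assignment. So one linear inequality can separate the halves of at most one segment.

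**Instance 4.2** *Let $k\ge2$ and put*

$$T:=2^k,\qquad R:=64T^3,\qquad M:=RT^2,\qquad\Lambda:=R^2T^4.$$

*The integer variables are $a\in\{0,1\}^k$. The continuous variables are $b\in[0,1]^{k\times k}$, $\xi\in[-1,1]^2$ and $v\in[0,1]^2$. With*

$$t:=\sum_i2^{i-1}a_i,\qquad w:=\sum_{i,j}2^{i+j-2}b_{ij},\qquad\pi:=1+\|\xi\|^2+\Lambda\big(\Delta(a)+\Delta(b)\big),$$

*the problem is*

$$
\begin{array}{lll}
\min&\begin{pmatrix}\pi+R(t\xi_1-\xi_2)-Mv_1-v_2\\ \pi-R(w\xi_1-t\xi_2)-v_1-Mv_2\end{pmatrix}&\\[3mm]
\text{s.t.}&a_i+a_j-1\le b_{ij},\quad b_{ij}\le a_i,\quad b_{ij}\le a_j,&i,j=1,\dots,k\\
&v_1\le1-a_i,\quad v_2\le a_i,&i=1,\dots,k\\
&\pm\xi_j\le e^Ta,\quad\pm\xi_j\le k-e^Ta,&j=1,2.
\end{array}\tag{T3}
$$

All coefficients are integers with $O(k)$ bits, so the encoding length of (T3) is polynomial in $k$.

**Theorem 4.3** *The objectives of (T3) are convex quadratics, and (T3) has exactly two efficient points.*

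*Let $\psi_1,\dots,\psi_h$ be affine functions. Let $Q_1,\dots,Q_s$ be sets that cover $X$ and pass the hull test, and suppose that membership of a feasible point in each $Q_\nu$ depends only on the signs of $\psi_1,\dots,\psi_h$ at this point. Then*

$$s+h\ge2^k-2.$$

*In particular, every linear certificate for (T3) has at least $2^{k-1}$ leaves.*

*Proof.* We regard $b$ as a vector. By the Cauchy–Schwarz inequality, $t^2\le T^2\|a\|^2$ and $w^2\le T^4\|b\|^2$ for all real $a$ and $b$. Completing the squares in $\xi$ shows that the homogeneous quadratic part of either objective is at least

$$\Lambda(\|a\|^2+\|b\|^2)-\frac{R^2}4(t^2+w^2)\ge0.$$

So the objectives are convex.

On $X$ we have $b_{ij}=a_ia_j$, and hence $w=t^2$ and $\pi=1+\|\xi\|^2\in[1,3]$. We identify the assignment $a$ with the number $t\in\{0,\dots,T-1\}$. There are three cases.

(i) For $t=0$ the constraints force $\xi=0$ and $v_2=0$. The image is $(1-Mv_1,1-v_1)^T$. Both components are minimal exactly at $v_1=1$, which gives $z^1:=(1-M,0)^T$.

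(ii) For $t=T-1$ we obtain in the same way $z^2:=(0,1-M)^T$, attained exactly at $v_2=1$.

(iii) For $1\le t\le T-2$ the constraints force $v=0$, while $\xi\in[-1,1]^2$ is free. With $\varphi:=t\xi_1-\xi_2$ the image is

$$f(x)=\pi e+R\varphi\begin{pmatrix}1\\-t\end{pmatrix}.\tag{5}$$

Since $|\varphi|\le t+1$, both components in (5) exceed $1-M$. Thus $f(x)>z^2$ for $\varphi\ge0$, and $f(x)>z^1$ for $\varphi\le0$.

So there are exactly two efficient points, and $f(X)+\mathbb R^2_+$ contains no vector $y<0$.

For the lower bound we may assume $h<T$. Let $\beta_{i1}$ and $\beta_{i2}$ be the coefficients of $\xi_1$ and $\xi_2$ in $\psi_i$. Call $\psi_i$ *aligned* with $t$ if

$$|\beta_{i1}+t\beta_{i2}|<\tfrac12|\beta_{i2}|.$$

Each function is aligned with at most one integer. Hence at least $T-2-h$ values $t\in\{1,\dots,T-2\}$ have no aligned function. We call these values *free*.

Fix a free value $t$ and put $\gamma:=1/(4T^2)$. For $\theta\in[0,1/T]$, let $x^\pm(\theta)$ be the points of case (iii) with

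$$\xi=(\theta,\ t\theta\mp\gamma)^T.$$

They are feasible because $(T-2)/T+\gamma\le1$, and they have $\varphi=\pm\gamma$. With constants $c_i$ that do not depend on $\theta$,

$$\psi_i(x^\pm(\theta))=c_i+(\beta_{i1}+t\beta_{i2})\theta\mp\beta_{i2}\gamma.$$

If $\beta_{i2}=0$, the two values coincide. Otherwise their signs can differ only if

$$|c_i+(\beta_{i1}+t\beta_{i2})\theta|\le|\beta_{i2}|\gamma.$$

As $t$ is free, this confines $\theta$ to an interval of length at most $4\gamma=1/T^2$. Fewer than $T$ such intervals cannot cover $[0,1/T]$. So there is a $\theta$ for which every $\psi_i$ has the same sign at $x^+(\theta)$ and $x^-(\theta)$. These two points lie in a common set $Q_{\nu(t)}$. By (5) and $R\gamma=16T$, their images $y^\pm_t$ satisfy

$$y^\pm_t\le3e\pm16T\begin{pmatrix}1\\-t\end{pmatrix}.$$

Suppose that $\nu(t)=\nu(t')$ for two free values $t<t'$. Then $\operatorname{conv}f(Q_{\nu(t)}\cap X)$ contains

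$$\frac{2t+1}{4t+1}\,y_t^-+\frac{2t}{4t+1}\,y_{t'}^+\ \le\ 3e+\frac{16T}{4t+1}\begin{pmatrix}-1\\t(2t+1-2t')\end{pmatrix}\ \le\ -e.$$

In the last step we used $4t+1<4T$, $t\ge1$ and $2t+1-2t'\le-1$. This contradicts (1). Hence different free values have different sets $Q_{\nu(t)}$, and $s\ge T-2-h$.

A tree with $s$ leaves has $s-1$ branching functions. For a linear certificate we obtain $2s-1\ge2^k-2$, and so $s\ge2^{k-1}$ since $s$ is an integer. □

**Remark 4.4** The proof only uses that each $\psi_i$ is the sum of a linear function of $\xi$ and an arbitrary function of the other variables. The bound therefore remains valid if one may also branch on arbitrary sets of integer assignments.

## 5 Conclusions

By Lemma 2.3, our lower bounds apply to `MOMIX` and $\texttt{MOMIX}_{light}$ for every precision $\delta\le1$. They continue to hold if the outer approximations are replaced by exact convex hulls, if the nondominated set is supplied in advance, and if bisection is replaced by the best linear branching. For positive objectives, these improvements together do not lower the worst-case factor $m$ of the root until the tree has exponential size. For two objectives and two nondominated points, the best tree can have half as many leaves as there are binary assignments.

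The bounds concern the formulation that is given to the algorithm. If one introduces variables $y\ge f(x)$ and minimizes $y$, the objectives become coordinates, and Proposition 2.4 (b) yields a linear certificate with at most $N^{m-1}$ leaves for $N$ nondominated points. Each of our instances is thus exponentially separated from its own epigraph formulation. A method based on the hull test that aims at trees of size polynomial in $n$ and $N$ needs such a reformulation, nonlinear branching, or some other way of discarding nodes.

Two questions remain open. We do not know whether Corollary 3.8 holds for convex quadratic objectives with only linear constraints, and we have not closed the factor of two between Theorems 4.1 and 4.3.
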